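# A CONTINUOUS GLOBALIZATION OF NEWTON'S METHOD FOR REGULAR NORMALIZED NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jointly convex generalized Nash games with a compact strategy set whose normalized equilibria are all regular. No monotonicity is assumed. We construct an iteration $x^{k+1}=T(x^k)$ on $\mathbb R^n$ with one mesh parameter. For every sufficiently fine mesh, $T$ is Lipschitz continuous, and the iterates converge Q-quadratically to a normalized equilibrium from every starting point. Near each equilibrium of index $+1$, the iteration is Newton's method. Outside the equilibrium set, every step decreases a continuous merit function which is never evaluated. One step needs $O(n^3)$ regularized best responses and $O(\log n)$ Jacobians, but our bound on the number of steps is exponential in $n$. For nondegenerate rational bimatrix games with at least five strategies in total, the construction gives a polynomial-time self-map of the strategy set whose chain recurrent points are exactly the Nash equilibria. For these games, the impossibility conjecture of Biggar, Papadimitriou and Piliouras therefore fails even for their strongest notion of convergence, unless P = PPAD.

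**Key Words:** Generalized Nash equilibrium problem, Regularized Nikaido-Isoda function, Newton method, Global convergence, Quadratic convergence, Chain recurrence.

## 1 Introduction

This paper shows that Newton's method for normalized Nash equilibria can be extended to a continuous iteration that converges from every starting point, provided that the strategy set is compact and the equilibria are regular.

Our point of departure is the method of Dreves, von Heusinger, Kanzow and Fukushima [5]. It safeguards the local Newton method from [8] by descent steps for a merit function. Its accumulation points may be stationary points of that function which do not solve the game, and a monotonicity-type condition is imposed to exclude them. More recent best response methods, such as those in [12], also rely on monotonicity. This raises the question whether the local method can be globalized without any such condition.

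The answer is classical if the method may jump discontinuously or keep additional data: simplicial homotopy methods converge globally and can be accelerated [1, 6, 17]. The difficulty lies in finding a *continuous map of the current point alone that is cheap to evaluate*. Such a map must avoid all spurious fixed points and cycles without knowing where the equilibria are. Smale's global Newton method [19] is autonomous, but has to be started near the boundary. Milionis et al. [14] and Biggar, Papadimitriou and Piliouras [2] give convergent dynamics for nondegenerate finite games, but these presuppose that equilibria have been computed. Both papers conjecture that this intractability is unavoidable.

The closest earlier result is due to Wang [20], who constructs continuous polynomial-time updates with global Nash convergence for finite games. We claim no novelty for that property of finite games. Here we treat general jointly convex games that are accessible only through best responses. We retain the exact Newton step near the solutions of index $+1$, and we exclude all recurrence outside the solution set. The last property yields a merit function and makes the convergence robust under vanishing errors.

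The idea is to transfer the paths of a simplicial homotopy to a vector field in the plane. Encoding path-following problems by planar maps goes back to [3, 9]. We place every attracting zero of the field next to the boundary and feed it directly from there. A cycle would have to surround an attracting zero, and this is then impossible.

We now state the problem. There are $N\ge2$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$ and has the cost function $\theta_\nu$. The vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ of all variables is restricted to a joint strategy set $X$. A point $\bar x\in X$ is a *normalized Nash equilibrium* [16] if

$$\sum_{\nu=1}^N\theta_\nu(\bar x)\le\sum_{\nu=1}^N\theta_\nu(y^\nu,\bar x^{-\nu})\qquad\text{for all }y\in X.$$

The set of these points is denoted by $\mathcal S$.

**Assumption 1.1** *(i) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is of class $C^2$ and convex in $x^\nu$.*

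*(ii) The set $X=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$ is nonempty and compact, and each $g_i$ is convex and of class $C^2$.*

After a translation and a scaling, we may suppose that $X\subset(0,1)^n$.

Section 2 collects background material. Section 3 constructs the planar iteration and lifts it to $\mathbb R^n$. The algorithm and its global and local convergence are the subject of Section 4. Bimatrix games are treated in Section 5, and Section 6 discusses the limits of the results.

Regarding notation, $\|\cdot\|$ is the Euclidean norm, $F'$ is the Jacobian of $F$, and $\Pi_B$ is the projection onto a closed convex set $B$. A constant is *absolute* if it depends on no problem data.

## 2 Preliminaries

Fix $\beta>0$. The regularized Nikaido-Isoda function and the regularized best response are

$$\Psi_\beta(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\beta2\|x-y\|^2,\qquad y_\beta(x):=\operatorname*{argmax}_{y\in X}\Psi_\beta(x,y).$$

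We put $F(x):=y_\beta(x)-x$. The following facts are proved in [7].

**Lemma 2.1** *Under Assumption 1.1, $F$ is continuous and its zero set is $\mathcal S$.*

Our regularity condition concerns the solutions only.

**Assumption 2.2** *Every $\bar x\in\mathcal S$ is* regular: *$F$ has a Lipschitz continuous Jacobian near $\bar x$, and $F'(\bar x)$ is nonsingular.*

In this case $\mathcal S$ is finite. Near each $\bar x\in\mathcal S$, the Newton map $\mathcal N(x):=x-F'(x)^{-1}F(x)$ is Lipschitz continuous and satisfies

$$\|\mathcal N(x)-\bar x\|\le c\|x-\bar x\|^2 \tag{1}$$

for some $c>0$. The *index* of $\bar x$ is the sign of $\det(-F'(\bar x))$.

Unlike the local theory in [5], Assumption 2.2 requires no definiteness, but it excludes kinks of $F$ at a solution. It is generic under the constant rank constraint qualification (CRCQ) used there. The CRCQ holds at $x$ if every subfamily of the constraint gradients active at $x$ has constant rank near $x$. The proof is the usual application of Sard's theorem.

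**Lemma 2.3** *Let Assumption 1.1 hold with $C^3$ data, and let the CRCQ hold on $X$. Then, for almost every $q\in\mathbb R^n$, the game with costs $\theta_\nu(x)+(q^\nu)^Tx^\nu$ satisfies Assumption 2.2.*

**Proof.** Let $\Theta:=(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$. For $J\subseteq\{1,\dots,m\}$, the pairs $(x,\lambda)$ with $g_J(x)=0$ and linearly independent gradients $\nabla g_i(x)$, $i\in J$, form an $n$-dimensional manifold. On it, define $G_J(x,\lambda):=-\Theta(x)-\nabla g_J(x)\lambda$. Almost every $q$ is a regular value of all $G_J$ and is not the image of a pair with some $\lambda_i=0$.

Take such a $q$ and an equilibrium $\bar x$. Multipliers exist by the CRCQ [11]. Choose one whose support has linearly independent gradients, and extend the support to a basis $J$ of the active gradients. Then $G_J(\bar x,\lambda)=q$, so $\lambda>0$.

For $x$ near $\bar x$, the implicit function theorem gives a $C^2$ solution of the KKT system of the best response problem with the constraints $g_J(y)=0$. Its multipliers are positive. By the constant rank theorem, the other active constraints are locally functions of $g_J$, so they vanish as well. This solution is therefore $y_\beta(x)$.

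If $F'(\bar x)d=0$, differentiating the KKT system along $d$ produces a tangent vector $(d,\dot\lambda)$ in the kernel of $G_J'$. Hence $d=0$. □

Let $T$ be a continuous self-map of a set $Z\subseteq\mathbb R^n$. A *closed $\varepsilon$-chain* is a sequence $x^0,\dots,x^l=x^0$ in $Z$, with $l\ge1$, such that $\|x^{k+1}-T(x^k)\|\le\varepsilon$ for all $k$. A point is *chain recurrent* if it lies on a closed $\varepsilon$-chain for every $\varepsilon>0$. We call $T$ *gradient-like* if it has finitely many chain recurrent points and all of them are fixed points.

We use Conley's theorem [4] in its version for maps [10]: for a continuous self-map of a compact metric space, there is a continuous real function that never increases under the map and strictly decreases at every point that is not chain recurrent.

**Lemma 2.4** *Let $Z$ be closed and convex, and let $T:Z\to Z$ be gradient-like with bounded range.*

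*(i) Every sequence in $Z$ with $\|x^{k+1}-T(x^k)\|\to0$ converges to a fixed point of $T$.*

*(ii) There is a continuous $W:Z\to\mathbb R$ with $W(T(x))<W(x)$ whenever $T(x)\ne x$.*

**Proof.** (i) The sequence is bounded. Let $z$ be an accumulation point. Take a late segment of the sequence that begins and ends near $z$, and replace both ends by $z$. This shows that $z$ is chain recurrent, hence fixed. It follows that $\|x^{k+1}-x^k\|\to0$. Since there are only finitely many accumulation points, the sequence converges.

(ii) Let $B$ be the closed convex hull of $T(Z)$, and let $W_0$ be Conley's function for $T|_B$. Set

$$W(x):=W_0(\Pi_Bx)+\big|W_0(T(x))-W_0(T(\Pi_Bx))\big|+\|x-\Pi_Bx\|.$$

Then $W=W_0$ on $B$, and $W(x)\ge W(T(x))+\|x-\Pi_Bx\|$ on $Z$. □

## 3 A Planar Iteration and Its Lifting

A *path system* is a directed graph on $\{0,\dots,K\}$ in which every node has at most one incoming and at most one outgoing arc, and node $0$ has an outgoing but no incoming arc. The graph may contain cycles. Let $\sigma_j$ be the in-degree minus the out-degree of $j$. The elements of

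$$D:=\{j\ge1\mid\sigma_j\ne0\}$$

are called *terminals*. The number $K$ will be huge, so we may only look up the arcs at a few nodes.

We identify $\mathbb R^2$ with $\mathbb C$, write $z=s+it$, and define a vector field $v$ on the rectangle

$$Q:=[-1,K+1]\times[-K-2,\tfrac12].$$

Let $\rho(s):=\min\{1,\max\{0,s+\frac12\}\}$. Let $w:\mathbb R\to\mathbb C\setminus\{0\}$ be the $1$-periodic piecewise affine interpolant of the values $w(k/4)=i^k$, $k\in\mathbb Z$. For $t\le-\frac12$ we set $v(z):=i\,w(\phi(s,t))$, where

$$\phi(s,t):=\big(\rho(s)-\tfrac12\big)\rho(t+1)+\sum_{\text{arcs }j\to k}\big(\rho(s-k)-\rho(s-j)\big)\rho(t+j+1). \tag{2}$$

The term of an arc $j\to k$ is an integer unless $|s-j|<\frac12$, $|s-k|<\frac12$ or $|t+j+1|<\frac12$. Since only $\phi$ modulo $1$ matters, $v(z)$ is determined by the arcs at two nodes. At most three arcs contribute to the gradient of $\phi$ at any point, so $\phi$ has an absolute Lipschitz constant. On the line $t=-\frac12$ we have

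$$\phi(s,-\tfrac12)=-\tfrac12+\sum_{j\in D}\sigma_j\,\rho(s-j). \tag{3}$$

To fill the strip $|t|\le\frac12$, let $E:=[-\frac12,\frac12]^2$. We fix two continuous, piecewise affine fields $v_{+1},v_{-1}$ on $E$ with rational data and the following properties:

- $v_\sigma=-i$ on the top and on both sides of $E$, and $v_\sigma=-i\,w(\sigma\rho(s))$ on the bottom;
- $v_\sigma(s+it)=-\sigma s-it$ on $\frac12E$, and $0$ is the only zero of $v_\sigma$;
- $v_\sigma(it)$ is a positive multiple of $-i$ for $0<t\le\frac12$.

Such fields exist. On both $\partial E$ and $\partial(\frac12E)$, the prescribed values have winding number $\sigma$ and have argument $-\pi/2$ at the top midpoint. Interpolating modulus and argument along rays therefore fills the region in between without zeros. A sufficiently fine piecewise affine approximation can be chosen to preserve the three properties.

For $j\in D$, we put $v(z):=v_{\sigma_j}(z-j)$ on $j+E$. On the rest of the strip we put $v:=-i$. By (3), $v$ is continuous on $Q$. Its zeros are the points $j\in D$, and the zero $j$ has index $\sigma_j$.

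The next lemma is the central step of the paper.

**Lemma 3.1** *There are absolute rational constants $h\in(0,\frac1{10}]$ and $\kappa\in(0,\frac1{100}]$ such that $\tau(z):=z+hv(z)$ maps $Q$ into itself, and every closed $\kappa$-chain of $\tau$ lies in one of the discs $\Omega_j:=\{z\mid|z-j|\le\frac18\}$, $j\in D$.*

**Proof.** There are absolute constants $L\ge1$ and $a\in(0,\frac1{100}]\cap\mathbb Q$ such that $v$ is $L$-Lipschitz, $|v|\le L$, and $|v(z)|\ge a$ whenever $\operatorname{dist}(z,D)\ge a$. We set $\kappa:=ah^2$. All smallness conditions on $h$ below are absolute.

We have $\operatorname{Re}v\ge0$ on the left side of $Q$, $\operatorname{Re}v\le0$ on the right side, $v=i$ on the bottom, and $v=-i$ on the top. Thus the component of $v(z)$ pointing toward a side is at most $L$ times the distance of $z$ from that side. Hence $\tau(Q)\subseteq Q$ if $hL\le1$.

Suppose that a closed $\kappa$-chain $\{z_k\}$ is not contained in a single $\Omega_j$. Extend it periodically and join consecutive points by segments, each of length at most $2hL$. Call a directed segment $[z',z'']$ *acute* if $\langle v(z),z''-z'\rangle>0$ at each of its points $z$.

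(a) *If $\operatorname{dist}(z_k,D)\ge a$, then $[z_k,z_{k+1}]$ is acute.* For $z$ on this segment we have

$$\big|h^{-1}(z_{k+1}-z_k)-v(z_k)\big|\le h|v(z_k)|,\qquad|v(z)-v(z_k)|\le2hL|v(z_k)|,$$

which gives the claim for small $h$.

(b) *If $\sigma_j=1$, then no vertex lies in $\Omega_j$, and the polygon does not meet the segment $I_j:=[j,j+\frac i2]$.* On $\Omega_j$ we have $\tau(z)-j=(1-h)(z-j)$. Since $\kappa\le h/8$, a chain that enters $\Omega_j$ stays there. By periodicity, the whole chain would then lie in $\Omega_j$, which we have excluded.

A solution of $\dot z=v(z)$ that starts on $I_j$ stays on $I_j$, and it is within $\frac1{16}$ of $j$ after an absolute time $t_0$. The chain is an Euler discretization with local errors $O(h^2)$. If the polygon met $I_j$, the discrete Gronwall inequality would place a vertex within $\frac1{16}+O(h)$ of $j$ after $\lceil t_0/h\rceil$ further steps. This vertex would lie in $\Omega_j$.

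(c) *The polygon can be made acute near the terminals with $\sigma_j=-1$.* Take such a $j$ as the origin. Consider a maximal run of consecutive vertices in $\Omega_j$ that contains a vertex of modulus less than $a$. Let $z'=s'+it'$ and $z''=s''+it''$ be its first and last vertex. By maximality, $|z'|,|z''|\ge\frac18-2hL\ge\frac19$.

On $\Omega_j$ we have $\tau(s+it)=(1+h)s+i(1-h)t$. Since $\kappa\le ah$, each of the inequalities $|s|\ge a$ and $|t|\le a$ passes from a vertex of the run to the next one. Consequently $|s'|<a$ and $|t''|\le a$. It follows that

$$\langle v(z'),z''-z'\rangle=t'^2-s'^2+s's''-t't''\ge\tfrac1{81}-2a^2-\tfrac a4>0,$$

and in the same way $\langle v(z''),z''-z'\rangle>0$. Since $v$ is linear on $\Omega_j$, the segment $[z',z'']$ is acute. We replace every such run by this segment.

(d) We now have a closed polygon in $Q$ whose edges are all acute and which avoids every $I_j$ with $\sigma_j=1$. Two acute edges cannot have opposite directions at a common point, so the polygon never doubles back. Following it up to its first self-intersection, we obtain a simple closed polygon with acute edges.

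At each corner of this polygon, both edge directions lie in the open half-plane $\langle v,\cdot\rangle>0$. The same is true of all directions swept by the exterior angle. Therefore $v$ winds along the polygon exactly as often as the tangent does. By the theorem of turning tangents, the indices of the enclosed zeros sum to $+1$, for either orientation.

In particular, the polygon encloses a terminal $j$ with $\sigma_j=1$. But $I_j$ joins $j$ to $\partial Q$, so it must meet the polygon. This contradiction completes the proof. □

We next transport $\tau$ to $\mathbb R^n$ so that the terminals land on prescribed points. Let $\eta:=1/(K+2)$.

**Assumption 3.2** *Points $\xi^j\in[0,1]^n$, $j\in D$, and a number $\varrho\in[\eta,1]$ are given such that*

$$|\xi_1^j-\eta(j+1)|\le\varrho,\qquad\|\xi^j-\xi^k\|_\infty>10\varrho\quad(j\ne k).$$

*The second condition may be dropped if $\xi_1^j=\eta(j+1)$ for all $j\in D$.*

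Define a continuous curve $\gamma=(\gamma_2,\dots,\gamma_n)$ on $\mathbb R$ as follows. It equals $(\xi_2^j,\dots,\xi_n^j)$ if $|s-j|\le\frac14$ for some $j\in D$. It equals $(\frac12,\dots,\frac12)$ if $\operatorname{dist}(s,D)\ge\frac12$. It is affine on the remaining intervals. Set

$$\iota_0(s+it):=\big(\eta(s+1),\ \gamma_2(s)+\eta t,\ \gamma_3(s),\dots,\gamma_n(s)\big),$$

$$r_0(x):=\Pi_Q\Big(s+i\,\frac{x_2-\gamma_2(s)}\eta\Big)\quad\text{with }s:=\frac{x_1}\eta-1.$$

Then $r_0\circ\iota_0$ is the identity on $Q$, and $\hat\xi^j:=\iota_0(j)$ differs from $\xi^j$ only in its first component.

Let $\chi$ be equal to $1$ on $[0,1]$, equal to $0$ on $[3,\infty)$, and affine in between. Define

$$\Phi(x):=x+\sum_{j\in D}\chi\big(\|x-\hat\xi^j\|_\infty/\varrho\big)\,(\xi^j-\hat\xi^j).$$

The nonzero summands have disjoint supports and are $\frac12$-Lipschitz in the maximum norm. Hence $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and it changes only the first component. Finally, put

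$$\iota:=\Phi\circ\iota_0,\qquad r:=r_0\circ\Phi^{-1},\qquad T_0:=\iota\circ\tau\circ r. \tag{4}$$

These maps are Lipschitz continuous, and $r\circ T_0=\tau\circ r$. The range of $T_0$ lies in the box

$$C:=[-1,2]^2\times[0,1]^{n-2}.$$

For $s+it\in\frac12E$ we have $\iota(j+s+it)=\xi^j+\eta(s,t,0,\dots,0)$. On the disjoint cubes $U_j:=\{x\mid\|x-\xi^j\|_\infty\le\eta/6\}$ we have

$$r(x)=j+\frac{(x_1-\xi_1^j)+i(x_2-\xi_2^j)}\eta,\qquad T_0(x)=\xi^j+A_j(x-\xi^j), \tag{5}$$

where $A_j:=\operatorname{diag}(1-\sigma_jh,\,1-h,\,0,\dots,0)$.

An evaluation of $T_0$ uses the arcs at four nodes, a bounded number of the points $\xi^j$, and two *location queries*. A location query receives a point $x$ and returns the terminal $j$ with $\|x-\xi^j\|_\infty\le4\varrho$, if there is one. Once $j$ is known, inverting $\Phi$ means solving one monotone piecewise affine scalar equation. No location query is needed if $\Phi$ is the identity.

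The following result allows us to modify $T_0$ near the points $\xi^j$.

**Proposition 3.3** *Let Assumption 3.2 hold, and let $T:\mathbb R^n\to\mathbb R^n$ be continuous with the following properties.*

*(i) For each $x$, either $T(x)=T_0(x)$, or both points are within $\kappa\eta/4$ of the same $\xi^j$.*

*(ii) For each $j\in D$, there is a point $\bar x^j\in U_j$ such that every $x\in U_j$ satisfies*

$$\|T(x)-\bar x^j-A(x)(x-\bar x^j)\|\le\tfrac h{10}\|x-\bar x^j\|.$$

*Here $A(x)$ is a diagonal matrix with entries in $[0,1-h]$, except that its first entry is $1+h$ if $\sigma_j=-1$.*

*Then $T$ is gradient-like, and its fixed points are exactly the $\bar x^j$. In particular, this applies to $T=T_0$ with $\bar x^j=\xi^j$.*

**Proof.** By (i) and (5),

$$|r(T(x))-\tau(r(x))|\le\kappa/2\qquad\text{for all }x. \tag{6}$$

Since $r$ is Lipschitz, it maps a closed $\varepsilon$-chain $\{x^k\}$ of $T$ to a closed $\kappa$-chain of $\tau$ when $\varepsilon$ is small. By Lemma 3.1, all $r(x^k)$ lie in one disc $\Omega_j$. Then $\|T_0(x^k)-\xi^j\|\le(1+h)\eta/8$, and hence

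$$\|x^{k+1}-\xi^j\|\le(1+h)\eta/8+\kappa\eta/2+\varepsilon\le\eta/6.$$

So for small $\varepsilon$, every closed $\varepsilon$-chain lies in one cube $U_j$.

By (ii), $\bar x^j$ is a fixed point. For $e:=x-\bar x^j$, put $V(x):=\sigma_je_1^2+e_2^2+\dots+e_n^2$. Replacing $e$ by $A(x)e$ lowers this form by at least $h\|e\|^2$. The error allowed in (ii) raises it by at most $\frac h2\|e\|^2$. Therefore

$$V(T(x))\le V(x)-\tfrac h2\|x-\bar x^j\|^2\qquad(x\in U_j).$$

Let $x\in U_j\setminus\{\bar x^j\}$, and choose $b\ne0$ with $V(T(x))<b<V(x)$. On the compact set $\{y\in U_j\mid V(y)\le b\}$ we have $V\circ T<b$. For small $\varepsilon$, an $\varepsilon$-chain in $U_j$ that starts at $x$ therefore enters this set and never leaves it. It cannot return to $x$, so $x$ is not chain recurrent. □

**Remark 3.4** The first condition of Assumption 3.2 is a matter of numbering. Suppose a directed graph has in- and out-degrees at most one and a distinguished source. Let each node $u$ have its own code $c(u)\in\{0,\dots,P-1\}$ and a position $a(u)\in[0,1]$. For $M\in\mathbb N$, give $u$ the number

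$$j(u):=1+c(u)+P\lfloor Ma(u)\rfloor,\qquad\text{and put }K:=P(M+1).$$

Leave the unused numbers isolated, and add an arc from $0$ to the distinguished source. The result is a path system. The code $c(u)$ is recovered as $(j(u)-1)\bmod P$. With $k:=\lfloor Ma(u)\rfloor$, the number $\eta(j(u)+1)$ lies between $k/(M+1)$ and $(k+2)/(M+1)$. Hence

$$|a(u)-\eta(j(u)+1)|\le2/M. \tag{7}$$

◊

## 4 Globalized Newton Method via the Planar Iteration

We obtain a path system from the standard simplicial homotopy [1, 6]. Let $M\in\mathbb N$ and $\delta:=1/M$. Divide $[0,1]^n\times[0,1]$ into $M^n$ boxes of height one, and triangulate them by Freudenthal's rule. Let $H$ be the piecewise affine map whose values at the vertices are

$$H(x,0)=(\tfrac12,\dots,\tfrac12)-x,\qquad H(x,1)=F(x).$$

Write $F_\delta:=H(\cdot,1)$.

Degeneracy is resolved lexicographically. That is, we solve $H=p$ with $p:=(\mu,\mu^2,\dots,\mu^n)$ and a sufficiently small $\mu\in(0,\delta^2]$. Only the signs of finitely many polynomials in $\mu$ will matter. They are read off from the first nonzero coefficient, so $\mu$ need not be known.

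We have $H(x,t)=Y(x,t)-x$, where $Y$ takes its values in a compact subset of $(0,1)^n$. Hence $H^{-1}(p)$ avoids the lateral boundary. By [1, 6], this set has the following structure.

- It is a disjoint union of polygonal paths and cycles. It crosses each $(n+1)$-simplex that it meets from the relative interior of one facet to that of another.
- Its endpoints are one point at level $0$ and the solutions of $F_\delta(x)=p$ at level $1$.
- It is oriented consistently by the sign of a determinant in each simplex. If it leaves level $0$, then it arrives at an endpoint at level $1$ exactly when $\det(-F_\delta')>0$ there.

We take the $n$-dimensional faces as nodes and the oriented segments as arcs. The arcs at a node are found from at most $n+3$ values of $F$. A face is described by a box, a permutation and an omitted vertex. Taking the smaller of its at most two descriptions gives codes with $P=(n+2)!\,M^n$. The position of a face is the first coordinate of its barycenter.

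Remark 3.4 now gives a path system. Its terminals $j$ correspond to the simplices at level $1$ that contain a solution of $F_\delta(x)=p$. Let $b^j\in[0,1]^n$ denote their barycenters. We first record what this yields for arbitrary games.

**Theorem 4.1** *Let Assumption 1.1 hold, let $\varepsilon>0$, and choose $\xi^j:=(\eta(j+1),b_2^j,\dots,b_n^j)$. Then $T_0$ is Lipschitz continuous and gradient-like, and one evaluation needs $O(n)$ values of $y_\beta$. For all sufficiently large $M$, every orbit of $T_0$ converges to a point $x$ with $\|F(x)\|\le\varepsilon$.*

**Proof.** Here $\Phi$ is the identity, and Proposition 3.3 and Lemma 2.4 apply. By (7), each $\xi^j$ is within $3\delta$, in the maximum norm, of a solution of $F_\delta(x)=p$. The last claim follows from the uniform continuity of $F$ on $[0,1]^n$. □

For the rest of this section, let Assumption 2.2 hold as well. In estimates involving $\delta$, the symbols $O$ and $o$ refer to $\delta\to0$ for a fixed game. We now choose

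$$\xi^j:=\mathcal N^{\,l}(b^j),\qquad l:=\lceil\log_2(n+2)\rceil,\qquad\varrho:=4\delta, \tag{8}$$

where $\mathcal N^{\,l}$ denotes $l$ Newton steps.

**Lemma 4.2** *Under Assumptions 1.1 and 2.2, the following holds for all sufficiently large $M$.*

*(i) There is a bijection $j\mapsto\bar x^j$ from $D$ onto $\mathcal S$. The index of $\bar x^j$ is $\sigma_j$, and $\|\xi^j-\bar x^j\|=o(\eta)$. Assumption 3.2 is satisfied.*

*(ii) A location query can be answered with $O(n^3)$ values and $O(\log n)$ Jacobians of $F$.*

**Proof.** (i) Since $F_\delta\to F$ uniformly on the cube, the solutions of $F_\delta(x)=p$ approach $\mathcal S$. Fix $\bar x\in\mathcal S$ and put $G:=F'(\bar x)$. On each simplex, the columns of $F_\delta'$ are difference quotients of $F$ along edges. Hence, near $\bar x$,

$$F_\delta'(x)=G+O(\|x-\bar x\|+\delta),\qquad F_\delta(\bar x)=O(\delta^2). \tag{9}$$

The map $x\mapsto x-G^{-1}(F_\delta(x)-p)$ is therefore a $\frac12$-contraction of a fixed small ball around $\bar x$, and it moves $\bar x$ by $O(\delta^2)$. This ball contains exactly one solution $x^*$, and $\|x^*-\bar x\|=O(\delta^2)$. This gives the bijection. The statement on the index follows from (9).

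We have $\|b^j-\bar x^j\|=O(\delta)$, so (1) gives $\|\xi^j-\bar x^j\|=O(\delta^{n+2})$. This is $o(\eta)$, because $1/\eta=O(\delta^{-n-1})$. By (7), $|\xi_1^j-\eta(j+1)|\le3\delta+o(\delta)\le\varrho$. The other requirements of Assumption 3.2 hold because $\mathcal S$ is a finite subset of $(0,1)^n$.

(ii) Start with a simplex $\Delta_0$ containing the query point. Given $\Delta_k$, let $f_k$ be the affine extension of $F_\delta|_{\Delta_k}$. Solve $f_k(u)=p$, and let $\Delta_{k+1}$ be the simplex containing $u$. If $u\in\Delta_k$, then $\Delta_k$ is a terminal $j$. In that case compute $\xi^j$, and return $j$ if the distance test is satisfied. Report that there is no such terminal if this test fails, if a step is undefined, or if no terminal has been found for $k\le n^2$.

Any returned terminal is correct. Conversely, suppose that the query point is within $4\varrho=16\delta$ of $\xi^j$, and let $x^*$ be the corresponding solution from (i). Put $d_k:=\operatorname{dist}(x^*,\Delta_k)$.

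Consider the cube of radius $20\delta$ around $\bar x^j$, which contains $\Delta_0$. If it contains $\Delta_k$, then $f_k-F_\delta$ is $O(\delta)$-Lipschitz on this cube by (9), and vanishes on $\Delta_k$. Thus $\|f_k(x^*)-p\|=O(\delta)d_k$, and

$$d_{k+1}\le\|u-x^*\|=O(\delta)\,d_k.$$

By induction, all $\Delta_k$ stay in the cube, and $d_k=O(\delta^2)$ for $k\ge1$.

We finish with an elimination argument of the kind used for policy iteration in [21]. Let $m_k$ be the largest distance from $x^*$ to a facet hyperplane of $\Delta_k$ whose inequality $x^*$ violates, with $m_k:=0$ if there is none. The simplices have finitely many shapes, so Hoffman's bound gives $m_k\le d_k\le c_nm_k$ with $c_n$ depending only on $n$. Hence $m_{k+1}\le m_k/2$ for large $M$.

All facet hyperplanes belong to the $n(n+1)/2$ parallel families $x_i\in\delta\mathbb Z$ and $x_i-x_{i'}\in\delta\mathbb Z$. For $k\ge1$ we have $m_k=O(\delta^2)$, so a positive $m_k$ is the distance from $x^*$ to the nearest member of one family. Only $n(n+1)/2$ such values exist. Therefore $x^*\in\Delta_k$ for some $k\le n(n+1)/2+1\le n^2$. Each step uses $n+1$ values of $F$, which gives the count. □

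We can now state the method. Put $\omega:=\kappa\eta/24$.

**Algorithm 4.3** *(Continuously globalized Newton method)*

(S.0) *Choose $x^0\in\mathbb R^n$ and $M\in\mathbb N$, and set $k:=0$.*

(S.1) *If $F(x^k)=0$, STOP.*

(S.2) *Compute $u^k:=T_0(x^k)$ from (4) and (8).*

(S.3) *If no terminal $j$ satisfies $\|x^k-\xi^j\|<3\omega$, set $x^{k+1}:=u^k$ and go to (S.5).*

(S.4) *Otherwise, let $j$ be this terminal and solve $F'(x^k)d^k=-F(x^k)$. If $\sigma_j=-1$, multiply the first component of $d^k$ by $-h$. Set*

$$x^{k+1}:=(1-\lambda_k)u^k+\lambda_k(x^k+d^k),\qquad\lambda_k:=\chi(\|x^k-\xi^j\|/\omega).$$

(S.5) *Set $k\leftarrow k+1$, and go to (S.1).*

Let $T$ be the map defined by (S.2)–(S.4). Nothing is precomputed, and nothing except the current point is stored between iterations. We begin with the global behaviour.

**Theorem 4.4** *Let Assumptions 1.1 and 2.2 hold. There is a number $M_0$, depending on the game, such that the following holds for all $M\ge M_0$.*

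*(i) $T$ is Lipschitz continuous on $\mathbb R^n$. One evaluation needs $O(n^3)$ values of $y_\beta$ and $O(\log n)$ Jacobians, with absolute constants.*

*(ii) The set of fixed points and the set of chain recurrent points of $T$ both equal $\mathcal S$.*

*(iii) For every $x^0\in\mathbb R^n$, Algorithm 4.3 stops at or converges to a normalized Nash equilibrium. Every sequence with $\|x^{k+1}-T(x^k)\|\to0$ also converges to such an equilibrium.*

*(iv) There is a continuous function $W$ on $\mathbb R^n$ with $W(T(x))<W(x)$ for all $x\notin\mathcal S$.*

**Proof.** The maps $T_0$ and $\chi$ are Lipschitz, $\mathcal N$ is Lipschitz near $\mathcal S$, and the weight in (S.4) vanishes at distance $3\omega$ from $\xi^j$. Hence $T$ is Lipschitz continuous with bounded range. The test in (S.3) is settled by a location query, so the count in (i) follows from Lemma 4.2.

We verify the hypotheses of Proposition 3.3. Let $B_j:=0$ if $\sigma_j=1$, and $B_j:=\operatorname{diag}(1+h,0,\dots,0)$ if $\sigma_j=-1$. The point $x^k+d^k$ in (S.4) equals $\mathcal N(x^k)+B_j(x^k-\mathcal N(x^k))$. For $x\in U_j$, write $e:=x-\bar x^j$ and $\lambda:=\chi(\|x-\xi^j\|/\omega)$. Then (5) gives

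$$T(x)-\bar x^j=\big[(1-\lambda)A_j+\lambda B_j\big]e+(1-\lambda)(I-A_j)(\xi^j-\bar x^j)+\lambda(I-B_j)(\mathcal N(x)-\bar x^j). \tag{10}$$

The matrix in brackets has the form required in Proposition 3.3 (ii). By Lemma 4.2, $\|\xi^j-\bar x^j\|=o(\omega)$. If $\lambda<1$, then $\|e\|\ge\omega/2$, so the second term in (10) is $o(1)\|e\|$. By (1), the third term is $O(\eta)\|e\|$. This proves hypothesis (ii) for large $M$.

If $\|x-\xi^j\|\le3\omega$, then (5) and (10) show that both $T_0(x)$ and $T(x)$ are within $3(1+h)\omega+o(\omega)\le6\omega=\kappa\eta/4$ of $\xi^j$. Elsewhere $T=T_0$. This proves hypothesis (i).

Statement (ii) now follows from Proposition 3.3, and (iii) and (iv) follow from Lemma 2.4. □

We turn to the rate of convergence.

**Theorem 4.5** *Let Assumptions 1.1 and 2.2 hold, and let $M$ be sufficiently large. Then $T=\mathcal N$ in a neighbourhood of every normalized equilibrium of index $+1$. Every infinite sequence generated by Algorithm 4.3 converges Q-quadratically, whatever the index of its limit.*

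**Proof.** Near $\bar x^j$ we have $\lambda=1$. If $\sigma_j=1$, then $T=\mathcal N$ there, and (1) applies.

Let $x^k\to\bar x^j$ with $\sigma_j=-1$, and put $e^k:=x^k-\bar x^j$. By (1) and (10), all large $k$ satisfy

$$\|e^{k+1}-B_je^k\|\le c\|e^k\|^2,\qquad\|e^k\|<\frac h{4c}. \tag{11}$$

Suppose that $|e_1^k|>(2c/h)\|e^k\|^2$ for one such $k$. Then

$$|e_1^{k+1}|\ge(1+\tfrac h2)|e_1^k|,\qquad\|e^{k+1}\|\le(1+2h)|e_1^k|\le2|e_1^{k+1}|.$$

Hence $(2c/h)\|e^{k+1}\|^2\le(4c/h)\|e^{k+1}\|\,|e_1^{k+1}|<|e_1^{k+1}|$. By induction, $|e_1^k|$ grows geometrically, which contradicts $e^k\to0$.

Therefore $|e_1^k|\le(2c/h)\|e^k\|^2$ for all large $k$. Now (11) gives $\|e^{k+1}\|=O(\|e^k\|^2)$. □

**Remark 4.6** (a) We have $\sum_{j\in D}\sigma_j=1$. Thus a unique regular equilibrium has index $+1$, and $T$ is then a globally asymptotically stable extension of Newton's method. If there are several equilibria, no continuous, everywhere convergent iteration can agree with Newton's method near all of them, since their basins would be disjoint open sets covering $\mathbb R^n$; compare [20]. Some modification like the one in (S.4) is therefore necessary.

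(b) By (6), two of the points $r(x^k)$ at distance at most $\kappa/2$ close a $\kappa$-chain. By Lemma 3.1 and an area count, at most $O(K^2)$ of them lie outside the discs $\Omega_j$. Hence all but $O(K^2)$ iterates lie in the cubes $U_j$, for every starting point. This bound is exponential in $n$, as are the lower bounds for black-box Brouwer problems in [9]. ◊

## 5 Application to Bimatrix Games

As in [5], the iterates of Algorithm 4.3 may leave $X$. For bimatrix games we can keep them feasible and count bit operations, which is the setting of [2].

**Theorem 5.1** *Consider a nondegenerate $m_1\times m_2$ bimatrix game with rational payoffs and $m_1+m_2\ge5$, and let $X$ be its set of mixed strategy profiles. There is a Lipschitz continuous map $T:X\to X$ with the following properties.*

*(i) A single algorithm computes $T(x)$ exactly from the game and a rational point $x$, in time polynomial in their encoding lengths.*

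*(ii) The fixed points and the chain recurrent points of $T$ are exactly the Nash equilibria.*

*(iii) Every orbit converges to a Nash equilibrium, and some continuous function decreases strictly under $T$ at every other point.*

**Proof.** Dropping one probability of each player, we regard $X$ as a polytope with nonempty interior in $\mathbb R^n$, where $n=m_1+m_2-2\ge3$. Let $\ell$ be the encoding length of the game. Cramer's rule gives a computable integer $R=2^{\operatorname{poly}(\ell)}$ that bounds the denominators of all coordinates of all equilibria.

(a) We first map $X$ onto the box $C$. Let $x^c$ be the interior point all of whose coordinates equal $1/(2nR)$. Let $\Gamma$ be the gauge of $X-x^c$, and put $G:=\operatorname{diag}(1,\dots,1,6nR)$. The map

$$x\mapsto\Gamma(x-x^c)\,\frac{G(x-x^c)}{\|G(x-x^c)\|_\infty},\qquad x^c\mapsto0,$$

is a homeomorphism of $X$ onto $[-1,1]^n$. Its inverse is $y\mapsto x^c+\|y\|_\infty G^{-1}y/\Gamma(G^{-1}y)$. Both maps are computable exactly in polynomial time and have Lipschitz constants $2^{\operatorname{poly}(\ell)}$.

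At an equilibrium $\bar x$, either $\bar x_n=0$ or $\bar x_n\ge1/R$. Hence $\|G(\bar x-x^c)\|_\infty\ge3$, and the first two coordinates of its image lie in $[-\frac13,\frac13]$. Rescaling each coordinate affinely, we obtain a homeomorphism $\Lambda:X\to C$ that sends all equilibria into $[0,1]^n$.

(b) Consider the Lemke-Howson graph for a fixed missing label [13], with Shapley's orientation [18]. Its in- and out-degrees are at most one. Its endpoints are the Nash equilibria and the artificial equilibrium, which we take as the distinguished source. Its nodes are coded by their sets of tight inequalities, and the arcs at a node can be computed in polynomial time; see [15].

Give an equilibrium node $\bar x$ the position $\Lambda_1(\bar x)$, and give all other nodes the position $0$. Apply Remark 3.4, and set $\xi^j:=\Lambda(\bar x^j)$ and $\varrho:=2/M$. We choose $M=2^{\operatorname{poly}(\ell)}$ so large that $\Lambda^{-1}$ maps points at distance at most $10\varrho$ to points at distance less than $1/(2R^2)$, both in the maximum norm. Distinct equilibria have distance at least $1/R^2$. Together with (7), this gives Assumption 3.2.

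(c) To answer a location query at $y\in C$, use continued fractions to find, for each coordinate of $\Lambda^{-1}(y)$, the fraction with denominator at most $R$ at distance less than $1/(2R^2)$, if one exists. Then test whether the resulting point is an equilibrium whose image is within $4\varrho$ of $y$. By the choice of $M$, this procedure is correct, and it takes polynomial time.

Thus $T:=\Lambda^{-1}\circ T_0\circ\Lambda$ is well defined and satisfies (i). Chain recurrence is invariant under homeomorphisms of compact sets. Statements (ii) and (iii) therefore follow from Proposition 3.3 and Lemma 2.4. □

The impossibility conjecture in [2] states that the existence of a Nash-convergent dynamic whose steps can be computed in polynomial time implies P = PPAD. For nondegenerate bimatrix games, Theorem 5.1 provides such a dynamic unconditionally. It has the strongest property (C) of [2, Definition 2.1], and it is the discrete-time form of the Type III dynamics of [14]. In the remaining games with $m_1+m_2\le4$, all equilibria can be listed and the constructions of [2] apply. For nondegenerate bimatrix games, the conjectured implication is therefore true only if P = PPAD.

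## 6 Final Remarks

For compact jointly convex games with regular equilibria, monotonicity is not needed to combine global and quadratic convergence in one continuous iteration with inexpensive steps. The iteration is even a descent method. In contrast to [5], however, its merit function is not available to the algorithm. This appears to be essential, since for finite games an efficiently computable Lyapunov function would imply PPAD = CLS in the model of [2, Theorem 4.4].

The result is theoretical. The mesh must be fine enough for the given game, the map $T$ need not depend continuously on the game, and the global phase may be very long. For games with singular equilibria, or with kinks of $F$ at an equilibrium, we obtain only the approximate statement of Theorem 4.1. It remains open whether exact convergence can be achieved for such games with a number of best responses per step that is polynomial in $n$.
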